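# The side constraints that give rank-one sets a second-order cone representable convex hull, with application to the pooling problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dey, Kocuk and Santana gave sufficient conditions for a bounded set of nonnegative rank-1 matrices with linear side constraints to have a polyhedral or second-order cone representable convex hull. We give conditions that are necessary and sufficient when the right-hand sides and the coordinates of the two factors are left free. They are stated through two invariants $\nu$ and $\kappa$ of the constraint matrices. The hull is always polyhedral if and only if $\nu=1$, and always second-order cone representable if and only if $\nu\le2$ and $\kappa\le3$. For $\nu\le 2$ it has a semidefinite representation with blocks of order $\lfloor\kappa/2\rfloor+1$, and this order is optimal. For $\nu\ge5$ some hull has no semidefinite representation. For the pooling problem we obtain new convex hull results and prove an NP-hardness conjecture of the same authors.

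## 1 Introduction

### 1.1 Motivation

A quadratically constrained quadratic program becomes linear once the products of its variables are collected in a matrix, at the price of a rank constraint on that matrix. Relaxations can therefore be obtained by convexifying sets of the form

$$\mathcal U=\{W\in\mathbb R_+^{n_1\times n_2}\mid \langle A^k,W\rangle\le b_k\ \ \forall k\in\{1,\dots,m\},\ \operatorname{rank}(W)\le1\}.\tag{1}$$

The study of these sets was begun by Dey, Kocuk and Santana [6]. For bounded $\mathcal U$ they proved that $\operatorname{conv}(\mathcal U)$ is polyhedral if $m=1$, or if $A^k=\alpha^k\beta^\top$ with a common vector $\beta>0$ [6, Proposition 1, Theorem 1]. Using [16], they proved that it is second-order cone representable (SOCr) if $m=2$, or if all $A^k$ are nonnegative combinations of $\beta\beta^\top$ and $\delta\delta^\top$ with $\beta,\delta>0$ [6, Theorems 2 and 3]. Jalilian and Kocuk [11] added one more SOCr case, that of bounds on the row sums, the column sums and the total sum. Related questions are studied in [2] for cones of positive semidefinite matrices and in [13] for bilinear constraints with a common variable.

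These cases were found one at a time. To our knowledge, no criterion is known that explains all of them and says where the list ends.

### 1.2 Contributions

Section 2 gives such a criterion. Theorem 1 and Corollary 1 determine exactly which families of constraint matrices guarantee a polyhedral hull and which guarantee an SOCr hull. They contain all the representability results for (1) listed above and give new SOCr classes (Corollary 2). They also give the optimal order of the semidefinite blocks for two larger classes.

Section 3 applies these results to the pooling problem. It also proves the conjecture of [6] that linear optimization under row and column sum bounds is NP-hard. Two algebraic lemmas are proved in Appendix A.

## 2 General results

**Notation:** We write $[n]=\{1,\dots,n\}$, and $e$ is the all-ones vector. Following [3], $\operatorname{sxdeg}(C)$ is the least $d\ge1$ such that $C$ is an affine image of a set defined by finitely many linear matrix inequalities (LMIs) of order at most $d$. It is $\infty$ if there is no such $d$. Thus $C$ is polyhedral if and only if $\operatorname{sxdeg}(C)=1$, and SOCr if and only if $\operatorname{sxdeg}(C)\le2$. The copositive and completely positive cones of order $n$ are $\mathrm{COP}_n$ and $\mathrm{CP}_n$. We use the following known facts.

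* **(F1)** The convex hull of finitely many compact convex sets with $\operatorname{sxdeg}\le d$ has $\operatorname{sxdeg}\le d$. For $d\ge2$ see [18, Proposition 1.6]; for $d=1$ the sets are polytopes.
* **(F2)** The cone of moment vectors $(\int t^i\,d\mu)_{i=0}^n$ of nonnegative measures on a compact interval is described by two LMIs of order at most $\lfloor n/2\rfloor+1$ [12].
* **(F3)** The cone of polynomials of degree at most $2j$ that are nonnegative on a nondegenerate interval has $\operatorname{sxdeg}\ge j+1$ [3, Corollary 3].
* **(F4)** Both $\mathrm{COP}_n$ and $\mathrm{CP}_n$ have $\operatorname{sxdeg}=n$ for $n\le4$ [3, Corollary 16], and $\operatorname{sxdeg}=\infty$ for $n\ge5$ [4, Corollary 3.18].

### 2.1 The characterization

Let $\mathcal B$ be any family of real $p\times q$ matrices, finite or infinite, with a nonzero member. The set (1) has **type $\mathcal B$** if there are $S\in\mathbb R^{p\times n_1}$ and $T\in\mathbb R^{q\times n_2}$ such that every $A^k$ equals $\pm S^\top BT$ for some $B\in\mathcal B$. The numbers $m,n_1,n_2$ and the right-hand sides are arbitrary. Define

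$$s(\mathcal B)=\sup\{\operatorname{sxdeg}(\operatorname{conv}(\mathcal U))\mid \mathcal U\text{ bounded and of type }\mathcal B\}.$$

Every set (1) has type $\{A^1,\dots,A^m\}$, so upper bounds on $s$ apply directly to a given instance. The matrices $S$ and $T$ let the two factors range over arbitrary finitely generated cones. They preserve the structure used in [6], namely the number of constraints, a common factor, or a span of dimension at most two.

To a list $B^1,\dots,B^n$ of matrices attach the matrices of linear forms

$$M(y)=[\,B^1y\ \cdots\ B^ny\,],\qquad M'(x)=[\,(B^1)^\top x\ \cdots\ (B^n)^\top x\,].$$

Their ranks are taken over the field of rational functions unless a point is specified.

* The list is **free** if both matrices have rank $n$.
* The list is **coprime** if at least one of the two matrices has rank $n$ and its minors of order $n-1$ have no nonconstant common factor. The minor of order $0$ is $1$.

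Let $\nu=\nu(\mathcal B)$ and $\kappa=\kappa(\mathcal B)$ be the largest lengths of a free list and of a coprime list from $\mathcal B$, respectively.

Both properties pass to nonempty sublists. For coprime lists the reason is Laplace expansion:

$$\text{a common factor of the $(n-2)$-minors of some $n-1$ columns divides all $(n-1)$-minors.}\tag{2}$$

Moreover,

$$\text{if the list }(\pm S^\top B^kT)_k\text{ is free or coprime, then so is }(B^k)_k.\tag{3}$$

Indeed, up to column signs $M(y)$ is replaced by $S^\top M(Ty)$. By the Cauchy–Binet formula, a common factor $g(y)$ of the old minors gives the common factor $g(Ty)$ of the new ones. The same holds for $M'$.

**Theorem 1.** *For every family $\mathcal B$ the following hold.*

1. *If $\nu\le2$, then $s(\mathcal B)=\lfloor\kappa/2\rfloor+1$. If $\nu=1$, this value is $1$.*
2. *Suppose there are vectors $\alpha,\beta$ such that every member of $\mathcal B$ has the form $u\beta^\top+\alpha v^\top$. If $\nu\le4$, then $s(\mathcal B)=\nu$.*
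3. *Always $s(\mathcal B)\ge\max\{\nu,\lfloor\kappa/2\rfloor+1\}$. If $\nu\ge5$, then $s(\mathcal B)=\infty$.*

Parts 1 and 3 immediately give the characterization.

**Corollary 1.** *All bounded sets of type $\mathcal B$ have polyhedral convex hulls if and only if $\nu=1$. They all have SOCr convex hulls if and only if $\nu\le2$ and $\kappa\le3$, that is, if and only if $\mathcal B$ contains no free triple and no coprime quadruple.*

In particular, the SOCr property of a family is decided by its subfamilies of at most four matrices. Necessity concerns the family: an individual instance may have a simpler hull.

The upper bounds in parts 1 and 2 are proved in Sections 2.2 and 2.3. Part 3, which supplies the matching lower bounds, is proved in Section 2.4.

### 2.2 Cases with extreme points on curves

Let $\mathcal U$ be bounded and of type $\mathcal B$. It is compact, so $\operatorname{conv}(\mathcal U)$ is the convex hull of its extreme points, and these lie in $\mathcal U$. By (F1), an upper bound $d$ follows if the nonzero extreme points are covered by finitely many compact convex subsets of $\operatorname{conv}(\mathcal U)$ with $\operatorname{sxdeg}\le d$.

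Write a nonzero extreme point as $\hat W=\hat x\hat y^\top$ with $\hat x,\hat y\ge0$. Let $K\subseteq[m]$ be its set of active constraints. Let $E$ and $F$ be the coordinate subspaces given by the supports of $\hat x$ and $\hat y$. Define

$$P:E\to\mathbb R^K,\quad P\xi=(\xi^\top A^k\hat y)_{k\in K},\qquad Q:F\to\mathbb R^K,\quad Q\eta=(\hat x^\top A^k\eta)_{k\in K}.$$

The first lemma is the perturbation argument of [6].

**Lemma 1.** *The maps $P$ and $Q$ are injective.*

*Proof.* If $P\xi=0$ with $\xi\ne0$, then $(\hat x\pm\epsilon\xi)\hat y^\top\in\mathcal U$ for small $\epsilon>0$, so $\hat W$ is not extreme. The argument for $Q$ is the same. ∎

The second lemma controls the degrees of the curves that will appear. Its proof is in Appendix A.1.

**Lemma 2.** *Consider a list of $n$ matrices of size $n\times2$ with $\det M(y)\not\equiv0$. Let $g$ be the greatest common divisor of the $(n-1)$-minors of $M(y)$. Then the list has a coprime sublist of length at least $n-\deg g$.*

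*Proof of the upper bound in Theorem 1, part 1.*

**Step 1: one factor lies in a small subspace.** We show that there is a finite collection of pairs of subspaces $(E',F')$ such that every nonzero extreme point satisfies, for one of these pairs,

$$\hat x\in E'\subseteq E,\qquad \hat y\in F'\subseteq F,\qquad \min\{\dim E',\dim F'\}\le\nu.\tag{4}$$

For $L\subseteq[m]$, let $r(L)$ and $r'(L)$ be the ranks of $M(y)$ and $M'(x)$ for the list $(A^k)_{k\in L}$. These are the rank functions of two linear matroids on $[m]$. Their common independent sets are the free lists, which have length at most $\nu$ by (3). Edmonds' matroid intersection theorem [7] says that the largest size of a common independent set is the minimum of $r(K_1)+r'(K_2)$ over partitions $[m]=K_1\cup K_2$. So we may fix a partition with

$$r(K_1)+r'(K_2)\le\nu\le2.$$

If $r(K_1)=0$, the matrices in $K_1$ vanish and $r'([m])\le\nu$. Since $Q$ is injective, $\dim F\le\nu$, and $(E,F)$ satisfies (4). The case $r'(K_2)=0$ is symmetric.

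It remains to treat $r(K_1)=r'(K_2)=1$, in which case $\nu=2$. We claim that the matrices in each $K_i$ span either a line or a space of matrices of rank at most one. By symmetry take $i=1$. Let $A,A'$ lie in the span, with $\operatorname{rank}A\ge2$. Since $r(K_1)=1$, we have $A'y=\lambda(y)Ay$ whenever $Ay\ne0$. If $Ay_1$ and $Ay_2$ are independent, linearity gives $\lambda(y_1)=\lambda(y_1+y_2)=\lambda(y_2)$. Hence $\lambda$ is constant on a dense set, and $A'$ is a multiple of $A$. This proves the claim.

Let $\mathcal A_i$ be the span of the $A^k$ with $k\in K\cap K_i$, and put

$$\mathcal H_i=\{A\in\mathcal A_i\mid\langle A,\hat W\rangle=0\}.$$

This subspace has codimension at most one in $\mathcal A_i$. It depends only on $K$, because $\langle A^k,\hat W\rangle=b_k$ for $k\in K$. For each $i$ with $\dim\mathcal A_i\ge2$, fix a basis of $\mathcal H_i$ depending only on $K$. By the claim, each basis element has the form $uv^\top$, so $u^\top\hat x=0$ or $v^\top\hat y=0$. In the first case intersect $E$ with $u^\perp$, and otherwise intersect $F$ with $v^\perp$.

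Call the resulting spaces $E'$ and $F'$. Only finitely many pairs arise in this way. On $E'\times F'$, the bilinear forms from each $\mathcal A_i$ span a space of dimension at most one, so all the active forms span a space of dimension at most two. Lemma 1 then gives $\dim E'\le2$ and $\dim F'\le2$. This proves (4).

**Step 2: parametrization.** After transposing if necessary, assume $\dim F'\le\nu$. If $\dim F'=1$, then $\hat W$ lies in the set of matrices in $\mathcal U$ whose rows belong to $F'$, which is a polytope. In particular, $s(\mathcal B)=1$ when $\nu=1$.

Now let $\dim F'=2$ and $n=\dim E'$. Let the columns of $S_0$ and $T_0$ be bases of $E'$ and $F'$. By Lemma 1 there is $L\subseteq K$ with $|L|=n$ such that the coordinates $L$ of $P$ define a bijection $E'\to\mathbb R^L$. Form $M(y)$, $y\in\mathbb R^2$, from the list $(S_0^\top A^kT_0)_{k\in L}$. Then $\hat W=S_0xy^\top T_0^\top$ with $M(y)^\top x=b_L$ and $\det M(y)\neq0$. So $\hat W$ is a value of

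$$W(y)=\frac{S_0\operatorname{adj}(M(y))^\top b_L\,y^\top T_0^\top}{\det M(y)}.\tag{5}$$

Only finitely many maps (5) occur. The numerator and the denominator are homogeneous of degree $n$, and both are divisible by the form $g$ of Lemma 2. After cancelling $g$ their degree is at most $\kappa$, by Lemma 2 and (3).

**Step 3: convexification.** As (5) is invariant under scaling of $y$, we may take $y=(1,t)$ or $y=(t,1)$ with $|t|\le1$. The values of $t$ with $\det M(y)\ne0$ and $W(y)\in\mathcal U$ form a finite union of points and open intervals.

On such an interval write $W=V(t)/h(t)$, where $h$ and the entries of $V$ have degree at most $\kappa$ and no common factor. Since $\mathcal U$ is bounded, $h$ has no zero on the closed interval $I$, and we may assume $h>0$ there. The closed arc lies in $\mathcal U$, and its convex hull is

$$\Big\{\int_I V\,d\mu\ \Big|\ \mu\ge0,\ \int_I h\,d\mu=1\Big\}.$$

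By (F2), this compact set has $\operatorname{sxdeg}\le\lfloor\kappa/2\rfloor+1$. Now (F1) completes the proof. ∎

Step 3 is the standard treatment of rational curves; see [10], and [19] for arbitrary curves.

### 2.3 Cases that reduce to completely positive matrices

*Proof of the upper bound in Theorem 1, part 2.* Replacing $\alpha,\beta$ by $S^\top\alpha,T^\top\beta$, we have $A^k=u^k\beta^\top+\alpha(v^k)^\top$. We keep the notation of Lemma 1.

If $\alpha^\top\hat x=0$, all the vectors $(A^k)^\top\hat x$ are multiples of $\beta$, so $\dim F=1$. Likewise $\beta^\top\hat y=0$ implies $\dim E=1$. These extreme points have a single nonzero column or row, and are covered by finitely many polytopes in $\mathcal U$.

For the other extreme points, choose the signs of $\alpha$ and $\beta$ so that $\alpha^\top\hat x>0$ and $\beta^\top\hat y>0$. Put $\bar x=\hat x/\alpha^\top\hat x$ and $\bar y=\hat y/\beta^\top\hat y$. Since $b_K=P\hat x\ne0$, there is $k_0\in K$ with $b_{k_0}\ne0$. Set $A^0=A^{k_0}/b_{k_0}$ and $H^k=A^k-b_kA^0$, and define

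$$\begin{aligned}\Lambda&=\{(x,y)\in E\times F\mid \alpha^\top x=\beta^\top y=1,\ x^\top H^ky=0\ \ \forall k\in K\},\\ \Pi&=\{(x,y)\in\Lambda\mid x,y\ge0,\ x^\top A^0y>0,\ x^\top H^ky\le0\ \ \forall k\in[m]\}.\end{aligned}$$

When $\alpha^\top x=\beta^\top y=1$ we have $x^\top A^ky=(u^k)^\top x+(v^k)^\top y$, so all these conditions are linear. The map

$$\Phi(x,y)=xy^\top/(x^\top A^0y)$$

sends $\Pi$ into $\mathcal U$ and sends $(\bar x,\bar y)\in\Pi$ to $\hat W$. Only finitely many pairs $(\Pi,\Phi)$ occur.

We first show that $\dim\Lambda\le\nu-1$. From now on form $P,Q$ with $\bar x,\bar y$, which only rescales them. Then $P\bar x=Q\bar y$ is a nonzero multiple of $b_K$. Differentiating the equations of $\Lambda$ at $(\bar x,\bar y)$ shows that every direction $(\xi,\eta)$ of $\Lambda$ satisfies

$$\alpha^\top\xi=\beta^\top\eta=0,\qquad P\xi+Q\eta\in\mathbb R\,b_K.\tag{6}$$

If $\xi=0$, then injectivity of $Q$ gives $\eta\in\mathbb R\bar y$, and hence $\eta=0$. Symmetrically, $\eta=0$ implies $\xi=0$.

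Therefore $P\bar x$ and the vectors $P\xi$ span a space of dimension $\dim\Lambda+1$. By (6), this space lies in $\operatorname{im}P\cap\operatorname{im}Q$. It projects onto $\mathbb R^L$ for some $L\subseteq K$ with $|L|=\dim\Lambda+1$. Consequently the vectors $A^k\bar y$, $k\in L$, are independent, and so are the vectors $(A^k)^\top\bar x$, $k\in L$. The list $(A^k)_{k\in L}$ is thus free, and $|L|\le\nu$ by (3).

Next we show that $\Pi$ is a polytope. Since $\mathcal U$ is bounded, there is a constant $\Gamma$ with

$$\|x\|\,\|y\|\le\Gamma\,x^\top A^0y\quad\text{on }\Pi.$$

The left side is at least $1/(\|\alpha\|\|\beta\|)$. So the strict inequality in the definition of $\Pi$ can be replaced by a weak one with a positive right-hand side, and $\Pi$ is a polyhedron. A nonzero recession direction would have both $\xi\ne0$ and $\eta\ne0$. Along it the left side would grow quadratically and the right side at most linearly. Hence $\Pi$ is bounded.

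Finally, as in [1], triangulate $\Pi$. A simplex of the triangulation has vertices $(x^i,y^i)$, $i\in[n]$, with $n\le\nu$. With $X=[x^1\cdots x^n]$ and $Y=[y^1\cdots y^n]$, the convex hull of its image under $\Phi$ is

$$\{XZY^\top\mid Z\in\mathrm{CP}_n,\ \langle A^0,XZY^\top\rangle=1\}.$$

The bound follows from (F4) and (F1). ∎

### 2.4 Lower bounds

A **$(d,N)$-factorization** of a function $\psi:I\times J\to\mathbb R_+$ is an identity

$$\psi(i,j)=\sum_{l=1}^N\langle X_l(i),Y_l(j)\rangle$$

with positive semidefinite $d\times d$ matrices $X_l(i)$ and $Y_l(j)$. Such a factorization survives substitutions in either argument and multiplication by a nonnegative function of one argument. For a finite-dimensional space $\mathcal L$ of functions on a set $\Delta$, let $\mathcal L_+(\Delta)$ be the cone of its nonnegative members. We need three more facts.

* **(F5)** Let $C$ be compact and convex with $\operatorname{sxdeg}(C)\le d$. Then $(w,f)\mapsto f(w)$, for $w\in C$ and affine $f\ge0$ on $C$, has a $(d,N)$-factorization for some $N$ ([9]; see [18, Remark 2.12]).
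* **(F6)** If $(z,f)\mapsto f(z)$ on $\Delta\times\mathcal L_+(\Delta)$ has a $(d,N)$-factorization, then $\operatorname{sxdeg}(\mathcal L_+(\Delta))\le d$. Indeed, the cone consists of those $f\in\mathcal L$ for which some $Y_l\succeq0$ satisfy the linear equations $f(z)=\sum_l\langle X_l(z),Y_l\rangle$, $z\in\Delta$.
* **(F7)** If $I,J$ are finite, $\psi\le\Gamma$, and $\psi$ has a $(d,1)$-factorization, then it has one whose factors have operator norm at most $\sqrt{d\Gamma}$ [5, Theorem 6].

The next lemma is a version, for infinite index sets, of the lower semicontinuity of the positive semidefinite rank [8].

**Lemma 3.** *Suppose the functions $\psi_\rho:I\times J\to[0,\Gamma]$ have $(d,N)$-factorizations and converge pointwise to $\psi$ as $\rho\to0$. Then $\psi$ has a $(d,N)$-factorization.*

*Proof.* Fix finite sets $I_0\subseteq I$ and $J_0\subseteq J$. Each of the $N$ summands of $\psi_\rho$ lies in $[0,\Gamma]$, so (F7) applies to it on $I_0\times J_0$. Passing to a convergent subsequence, we factor $\psi$ on $I_0\times J_0$ with factors of norm at most $\sqrt{d\Gamma}$.

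The space of all assignments of such factors to $I$ and $J$ is compact by Tychonoff's theorem. The assignments that are correct on $I_0\times J_0$ form a nonempty closed subset. These subsets have the finite intersection property, so they have a common point. ∎

We now construct the sets that witness the lower bounds.

**Lemma 4.** *Let $B^1,\dots,B^n\in\mathcal B$ and $0\ne b\in\mathbb R^n$. Let $x(z)\in\mathbb R^p$ be affine in $z\in\mathbb R^j$, and let $F\subseteq\mathbb R^q$ be a subspace of dimension $n$. Suppose the linear system*

$$x(z)^\top B^ky=b_k\quad\forall k\in[n],\qquad y\in F,\tag{7}$$

*is nonsingular at $z=0$. For $z$ near $0$, let $y(z)$ be any positive multiple of its solution, and let $\mathcal L$ be the span of the entries of $x(z)y(z)^\top$.*

*If $s(\mathcal B)\le d$, then for every simplex $\Delta$ in a small enough neighborhood of $0$, the function $(z,f)\mapsto f(z)$ on $\Delta\times\mathcal L_+(\Delta)$ has a $(d,N)$-factorization for some $N$.*

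*Proof.* A positive factor depending on $z$ does not affect the conclusion, so let $y(z)$ be the solution itself. Since $y(0)\ne0$, some basis of $F$ gives $y(0)$ positive coordinates. Let this basis form the columns of $T$. For $z$ near $0$, the coordinates of $y(z)$ stay positive and bounded. Let the columns of $S$ be the values of $x$ at the vertices of $\Delta$, and consider

$$\mathcal U=\{W\ge0\mid\langle S^\top B^kT,W\rangle=b_k\ \ \forall k\in[n],\ \operatorname{rank}(W)\le1\}.$$

This set has type $\mathcal B$ and does not contain $0$. Write a nonnegative matrix of rank one as $\lambda\mu^\top$, with $\lambda$ in the standard simplex. Then $S\lambda=x(z)$ for the corresponding $z\in\Delta$, and the equations say exactly that $T\mu=y(z)$. Thus $\mathcal U$ is bounded, and $W\mapsto SWT^\top$ maps it onto $\{x(z)y(z)^\top\mid z\in\Delta\}$. Every member of $\mathcal L_+(\Delta)$ therefore comes from a linear function that is nonnegative on $\mathcal U$, and (F5) applies. ∎

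The last lemma turns a coprime list into a moment curve. Its proof is in Appendix A.2.

**Lemma 5.** *Let $n\ge2$, and suppose that the $q\times n$ matrix $M'(x)$ has rank $n$ and that its $(n-1)$-minors have no nonconstant common factor. Then there are independent vectors $x^0,x^1$, a matrix $T_0\in\mathbb R^{q\times n}$ and a vector $b\ne0$ with the following properties. The matrix $M'(x^0)^\top T_0$ is invertible. For real $z$ near $0$, the solution $\eta$ of*

$$M'(x^0+zx^1)^\top T_0\,\eta=b$$

*is a positive multiple of a vector $w(z)$ whose entries form a basis of the polynomials of degree at most $n-1$.*

*Proof of Theorem 1, part 3.* Assume that $d=s(\mathcal B)$ is finite.

**The bound in $\kappa$.** We may assume $\kappa\ge2$. Take a coprime list of length $n=\kappa$. After transposing if necessary, Lemma 5 applies. Use Lemma 4 with $x(z)=x^0+zx^1$, $F=\operatorname{im}T_0$ and $y(z)=T_0w(z)$. Then $\mathcal L$ is the space of all polynomials of degree at most $\kappa$. Restricting to degree at most $2\lfloor\kappa/2\rfloor$ and applying (F6) and (F3), we get $d\ge\lfloor\kappa/2\rfloor+1$.

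**The bound in $\nu$.** We may assume $n=\nu\ge2$. By (F4), both remaining assertions follow from

$$\operatorname{sxdeg}(\mathrm{COP}_n)\le d.\tag{8}$$

Take a free list of length $n$. For generic $\bar x,\bar y$, the real matrices $M(\bar y)$ and $M'(\bar x)$ have rank $n$, and $b=(\bar x^\top B^k\bar y)_k$ is nonzero. Invertible linear combinations of the equations do not change system (7). We may therefore write it with matrices $B^0,\dots,B^{n-1}$ such that $b_k=\bar x^\top B^k\bar y=\delta_{0k}$. By the rank conditions, there are vectors $x^i,y^i$, $i\in[n-1]$, with

$$(x^i)^\top B^k\bar y=\delta_{ik},\qquad \bar x^\top B^ky^i=-\delta_{ik}\qquad(k=0,\dots,n-1).$$

The families $\bar x,x^1,\dots,x^{n-1}$ and $\bar y,y^1,\dots,y^{n-1}$ are each linearly independent. Let $F$ be the span of the second, and put $x(z)=\bar x+\sum_iz_ix^i$ for $z\in\mathbb R^{n-1}$.

At $z=0$, system (7) is nonsingular with solution $\bar y$. Near $0$ its solution is a positive multiple of some $y(z)=\bar y+\sum_iw_i(z)y^i$. The equations with $k\ge1$ read

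$$w=z+G(z,w),\qquad G_k(z,w)=\sum_{i,j}z_iw_j\,(x^i)^\top B^ky^j.\tag{9}$$

Hence $w=z+G(z,z)+O(\|z\|^3)$. The space $\mathcal L$ of Lemma 4 is spanned by the functions $1$, $z_i$, $w_j$ and $z_iw_j$. There are two cases.

*Case 1: all the cubics $z_iG_j(z,z)-z_jG_i(z,z)$ vanish identically.* Then $G(z,z)=\lambda(z)z$ for a linear form $\lambda$, and the solution of (9) is $w=z/(1-\lambda(z))$. Multiplying $y(z)$ by $1-\lambda(z)$ turns $\mathcal L$ into the space of all polynomials of degree at most two. For a full-dimensional simplex $\Delta$, barycentric coordinates identify $\mathcal L_+(\Delta)$ with $\mathrm{COP}_n$. Lemma 4 and (F6) give (8).

*Case 2: one of these cubics is nonzero.* It is the leading term of the function

$$\chi=z_iw_j-z_jw_i\in\mathcal L.$$

Choose a full-dimensional simplicial cone $D$ such that the cubic is positive on $D\setminus\{0\}$. Cut off a small simplex $\Delta$ at the apex of $D$. Then Lemma 4 applies to $\Delta$, and $\chi(z)\ge\gamma\|z\|^3$ on $\Delta$ for some $\gamma>0$. We use $\chi$ to absorb the difference between $w$ and $z$.

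Let $J$ be the set of polynomials $\varphi(z)=\varphi_0+\varphi_1(z)+\varphi_2(z,z)$ that are nonnegative on $D$ and have all coefficients in $[-1,1]$. Here $\varphi_1$ is linear and $\varphi_2$ is symmetric bilinear. Since $w-z=O(\|z\|^2)$, there is a constant $\Gamma$ such that

$$|\varphi_2(z,w-z)|\le\Gamma\chi(z)\qquad\forall z\in\Delta,\ \forall\varphi\in J.$$

For $0<\rho\le1$ and $\varphi\in J$, define a member of $\mathcal L$ by

$$f_{\varphi,\rho}(z)=\varphi_0+\frac{\varphi_1(z)}{\rho}+\frac{\varphi_2(z,w)+\Gamma\chi(z)}{\rho^2}.$$

With a constant $\Gamma'$ independent of $\varphi$ and $\rho$, we have

$$0\le\varphi(z/\rho)\le f_{\varphi,\rho}(z)\le\varphi(z/\rho)+\Gamma'\|z\|^3/\rho^2\qquad\forall z\in\Delta.\tag{10}$$

In particular $f_{\varphi,\rho}\in\mathcal L_+(\Delta)$. On $D\times J$ put

$$\psi_\rho(\zeta,\varphi)=\frac{f_{\varphi,\rho}(\rho\zeta)}{1+\|\zeta\|^3}\ \text{ if }\rho\zeta\in\Delta,\qquad \psi_\rho(\zeta,\varphi)=0\ \text{ otherwise}.$$

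By Lemma 4, all $\psi_\rho$ have $(d,N)$-factorizations with the same $N$. By (10), they are uniformly bounded and converge pointwise to $\varphi(\zeta)/(1+\|\zeta\|^3)$.

Lemma 3 and scaling now give a $(d,N)$-factorization of $(\zeta,\varphi)\mapsto\varphi(\zeta)$, where $\zeta\in D$ and $\varphi$ ranges over all polynomials of degree at most two that are nonnegative on $D$. As $D$ is isomorphic to $\mathbb R^{n-1}_+$, homogenization identifies the cone of these polynomials with $\mathrm{COP}_n$. Thus (F6) gives (8). ∎

The general idea of finding an obstruction by magnifying a set near one point goes back to Scheiderer [17].

### 2.5 Some explicit classes

Call a group of matrices *simple* if its span has dimension at most one or consists of matrices of rank at most one. Two members of a simple group are proportional, or share a right factor, or share a left factor, so they do not form a free list. Conversely, if $\nu=1$, Edmonds' theorem applied to a basis of the span chosen from $\mathcal B$ shows that $M$ or $M'$ has rank one. The claim in Step 1 of Section 2.2 then shows that $\mathcal B$ is simple.

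So the families that guarantee a polyhedral hull are exactly the simple ones. Up to transposition and the sign condition on $\beta$, these are the families found in [6]. The SOCr families, by contrast, go well beyond the known ones.

**Corollary 2.** *Let $\mathcal U$ be bounded, with any number of constraints. Then $\operatorname{conv}(\mathcal U)$ is SOCr in each of the following cases.*

1. *The $A^k$ span a space of dimension at most two.*
2. *The $A^k$ can be split into two simple groups.*
3. *$A^k=\alpha^k\beta^\top+\gamma_kA$ for a fixed vector $\beta\neq0$ and an arbitrary fixed matrix $A$.*
4. *The rows of all $A^k$ lie in a common two-dimensional space, and either the matrices $A^k$ or all their columns span a space of dimension at most three.*

*Proof.* In case 1, $\nu,\kappa\le2$. In case 4, every $M'(x)$ has rank at most two and every $M(y)$ has rank at most three, so $\nu\le2$ and $\kappa\le3$.

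In case 2, any triple contains two matrices of the same group. If they are proportional, the triple is neither free nor coprime. Otherwise, after transposing if necessary, they share a right factor $\beta$. Then $M'(x)$ has rank at most two and $\beta^\top y$ divides every $2$-minor of $M(y)$, so again the triple is neither free nor coprime.

In case 3, the columns of $M'(x)$ lie in the span of $\beta$ and $A^\top x$. Also, $M(y)$ has rank at most one on the hyperplane $\beta^\top y=0$, so $\beta^\top y$ divides its $2$-minors. Hence no triple is free or coprime. In all four cases Corollary 1 applies. ∎

Case 1 contains Theorems 2 and 3 of [6]. Case 2 extends their Theorem 2 by allowing each of its two constraints to be an entire system of the kind in their Theorem 1. The algorithmic statements of [6] also carry over, with no bound on $m$.

**Proposition 1.** *For rational data and bounded $\mathcal U$, a linear function can be optimized over $\mathcal U$ in polynomial time if the $A^k$ form a simple group, or if they span a space of fixed dimension $h$.*

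*Proof.* In the first case, Step 1 of Section 2.2 shows that every nonzero extreme point has a single nonzero row or column. So $n_1+n_2$ linear programs suffice.

In the second case, Lemma 1 gives $\dim E,\dim F\le h$. There are $O(n_1^hn_2^h)$ such supports. Each gives a problem of degree two in at most $2h$ variables, which can be solved exactly, in terms of algebraic numbers, in polynomial time [15]. ∎

## 3 Application to the pooling problem

### 3.1 Convex hull results

In the rank-based formulations of [6], the entry $W_{ij}$ is the flow from source $i$ that leaves a given pool along arc $j$. Row sums are the inflows by source, and column sums are the outflows.

**Proposition 2.** *Let $\mathcal U$ be bounded.*

1. *Suppose the side constraints consist of arbitrary linear constraints on the row sums, arbitrary linear constraints on the column sums, and $j\le2$ further linear constraints, possibly two-sided, involving both. Then $\operatorname{sxdeg}(\operatorname{conv}(\mathcal U))\le j+2$. In particular, the hull is SOCr when $j=0$.*
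2. *Suppose $n_2=2$ and $n_1\ge2$, with arbitrary side constraints. Then $\operatorname{sxdeg}(\operatorname{conv}(\mathcal U))\le\lfloor n_1/2\rfloor+1$. In particular, the hull is SOCr for three sources and two outgoing arcs.*

*Proof.* In part 1, every constraint matrix has the form $ue^\top+ev^\top$. A free list contains at most one matrix $ue^\top$ and at most one matrix $ev^\top$. Hence $\nu\le j+2\le4$, and part 2 of Theorem 1 applies. In part 2 we have $\nu\le2$ and $\kappa\le n_1$, and part 1 of Theorem 1 applies. ∎

Some limit on the linking constraints is needed. For $n\times n$ matrices, the equations $We=W^\top e$ and $e^\top We=1$ force $W=xx^\top$ with $x$ in the standard simplex. The hull is then a base of $\mathrm{CP}_n$, which has no semidefinite representation for $n\ge5$.

### 3.2 Complexity

Proposition 1 does not extend to all SOCr families unless P = NP. The following was conjectured in [6, Section 3.1].

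**Proposition 3.** *It is NP-hard to maximize a linear function over the nonnegative matrices of rank at most one with given bounds on the row sums and column sums.*

*Proof.* Given a bipartite graph with $n$ vertices on each side, it is NP-hard to compute the largest number $\omega$ of edges in a complete bipartite subgraph [14]. Put $C_{ij}=1$ for edges and $C_{ij}=-n^2$ for non-edges. Then

$$\omega=\max\{x^\top Cy\mid x,y\in[0,1]^n\}.$$

Consider $(n+1)\times(n+1)$ matrices $W$ whose first $n$ row sums $x_i$ and column sums $y_j$ lie in $[0,1]$, and whose last row sum and last column sum lie in $[n^3,n^3+n]$. If $W$ has rank one and total sum $\sigma$, then $\sigma\ge n^3$ and

$$\sum_{i,j\le n}C_{ij}W_{ij}=x^\top Cy/\sigma.$$

Every pair $x,y\in[0,1]^n$ occurs with $\sigma=n^3+n$. So the maximum $\theta$ of this linear function satisfies $\omega/(n^3+n)\le\theta\le\omega/n^3$. Since $\omega\le n^2$, it follows that $\omega=\lceil n^3\theta\rceil$. ∎

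### 3.3 Comparison with previous work

| Side constraints | Known | This paper |
|---|---|---|
| One constraint, or a common factor | Polyhedral [6] | No other family guarantees this |
| Two constraints | SOCr [6] | Two simple groups; exact criterion for SOCr |
| Row and column sums | SOCr for bounds [11] | SOCr for arbitrary separate constraints; LMIs of order at most $4$ with two linking constraints |
| Arbitrary, on $n_1\times2$ matrices | SOCr for $n_1=2$ [16] | LMIs of order $\lfloor n_1/2\rfloor+1$ |
| Optimization under row and column bounds | Conjectured NP-hard [6] | NP-hard |

## 4 Conclusion

We have determined which families of side constraints guarantee that a bounded rank-1 set has a polyhedral convex hull, and which guarantee an SOCr one. For general semidefinite representability the answer is positive when $\nu\le2$, with the optimal block order known, and negative when $\nu\ge5$.

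One range is not settled. For $\nu\in\{3,4\}$ outside the class in part 2 of Theorem 1, we have proved $s(\mathcal B)\ge\nu$ but have not determined when $s(\mathcal B)$ is finite. The formulations constructed here may also have exponential size.

## Appendix A Omitted proofs

### A.1 Proof of Lemma 2

For a nonempty set $L$ of columns of $M(y)$, let $g_L$ be the greatest common divisor of the $(|L|-1)$-minors of these columns. It is a nonzero binary form, because the columns are independent. Among the sets with

$$|L|-\deg g_L\ge n-\deg g,$$

choose one of least size. The full set qualifies, so there is one. It suffices to show that $g_L$ is constant.

Suppose instead that $g_L$ has a complex linear factor $\pi$ of multiplicity $a\ge1$. Then $l=|L|\ge2$, and some $(l-1)$-minor is divisible by $\pi$ exactly $a$ times. One of its partial derivatives is therefore not divisible by $\pi^a$. As the entries of $M(y)$ are linear, this derivative is a linear combination of $(l-2)$-minors of the columns in $L$. So one of these minors is not divisible by $\pi^a$.

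Choose a column $j\in L$ that this minor does not use. Then $\pi^a$ does not divide $g_{L\setminus\{j\}}$, while $g_{L\setminus\{j\}}$ divides $g_L$ by (2). Hence $\deg g_{L\setminus\{j\}}\le\deg g_L-1$. Thus $L\setminus\{j\}$ also qualifies, contradicting the choice of $L$. ∎

### A.2 Proof of Lemma 5

The $(n-1)$-minors have no common factor, so their common complex zeros in projective space have codimension at least two. A generic real projective line misses this set. We thus obtain a real plane $E$ such that $M'(x)$ has rank at least $n-1$ at every nonzero point of the complexification $E_{\mathbb C}$, and rank $n$ outside finitely many directions.

We claim that for generic $T_0\in\mathbb R^{q\times n}$ and $R\in\mathbb R^{n\times(n-1)}$, the $(n-1)\times n$ matrix

$$H(x)=R^\top M'(x)^\top T_0$$

has rank $n-1$ at every nonzero $x\in E_{\mathbb C}$. Call a complex pair $(T_0,R)$ *bad for $x$* if this fails at $x$.

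Suppose first that $M'(x)$ has rank $n$. The rank-deficient matrices $R$ have codimension two. For any other $R$, the linear map $T_0\mapsto H(x)$ is onto the $(n-1)\times n$ matrices, among which the rank-deficient ones again have codimension two. So the pairs bad for $x$ have codimension at least two. As the direction of $x$ varies over a curve, they sweep out a constructible set of codimension at least one.

For each of the finitely many other directions, the bad pairs form a proper subvariety, since $M'(x)$ has rank $n-1$ there. Real pairs are Zariski dense, and the claim follows. We may also arrange that $M'(x^0)^\top T_0$ is invertible for some $x^0\in E$. Complete $x^0$ to a basis $x^0,x^1$ of $E$.

Let $w(x)$ be the vector of signed maximal minors of $H(x)$. It spans the kernel of $H(x)$, and its entries are binary forms of degree $n-1$ with no common zero. These entries are linearly independent. This is part of Kronecker's theory of pencils, and can be seen directly as follows.

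If they were dependent, a constant change of basis would make the last entry of $w$ vanish identically. The first $n-1$ columns of $H$ would then have rank at most $n-2$. Cramer's rule would give a nonzero polynomial kernel vector of $H$ of degree at most $n-2$. Since the entries of $w$ are coprime, this vector would be a polynomial multiple of $w$, which is impossible by degree.

Finally, let $b$ span the kernel of $R^\top$. For $z$ near $0$, the solution $\eta$ in the statement is nonzero and satisfies $H(x^0+zx^1)\eta=0$. It is therefore a continuous, nowhere zero multiple of $w(x^0+zx^1)$. Changing the sign of $w$ if necessary makes the multiple positive. The $n$ entries of $w(x^0+zx^1)$ are independent polynomials of degree at most $n-1$, as required. ∎

## References

Statement numbers in [3], [5], [6] and [18] refer to the arXiv versions.

1. K. M. Anstreicher and S. Burer. Computable representations for convex hulls of low-dimensional quadratic forms. *Math. Program.* 124 (2010).
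2. C. J. Argue, F. Kılınç-Karzan and A. L. Wang. Necessary and sufficient conditions for rank-one generated cones. arXiv:2007.07433.
3. G. Averkov. Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. *SIAM J. Appl. Algebra Geom.* 3 (2019). arXiv:1806.08656.
4. M. Bodirsky, M. Kummer and A. Thom. Spectrahedral shadows and completely positive maps on real closed fields. *J. Eur. Math. Soc.* arXiv:2206.06312.
5. J. Briët, D. Dadush and S. Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. *Math. Program.* 153 (2015). arXiv:1305.3268.
6. S. S. Dey, B. Kocuk and A. Santana. A study of rank-one sets with linear side constraints and application to the pooling problem. arXiv:1902.00739.
7. J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, Gordon and Breach, 1970.
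8. H. Fawzi, J. Gouveia, P. A. Parrilo, R. Z. Robinson and R. R. Thomas. Positive semidefinite rank. *Math. Program.* 153 (2015).
9. J. Gouveia, P. A. Parrilo and R. R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.* 38 (2013).
10. D. Henrion. Semidefinite representation of convex hulls of rational varieties. arXiv:0901.1821.
11. M. Jalilian and B. Kocuk. Improved rank-one-based relaxations and bound tightening techniques for the pooling problem. arXiv:2306.10810.
12. S. Karlin and W. J. Studden. *Tchebycheff Systems: With Applications in Analysis and Statistics.* Interscience, 1966.
13. H.-J. Oh and B. Yang. On the convexification of a bilinearly constrained set with a common variable. arXiv:2610.16116.
14. R. Peeters. The maximum edge biclique problem is NP-complete. *Discrete Appl. Math.* 131 (2003).
15. J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, I–III. *J. Symbolic Comput.* 13 (1992).
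16. A. Santana and S. S. Dey. The convex hull of a quadratic constraint over a polytope. arXiv:1812.10160.
17. C. Scheiderer. Spectrahedral shadows. *SIAM J. Appl. Algebra Geom.* 2 (2018).
18. C. Scheiderer. Second-order cone representation for convex sets in the plane. *SIAM J. Appl. Algebra Geom.* 5 (2021). arXiv:2004.04196.
19. C. Scheiderer. Convex hulls of curves in $n$-space. arXiv:2410.02359.
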